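# Almost Optimal Boolean Simulation of Extension-Field Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $2^{O(d/\log d)}$, the tensor rank over GF(2) of the product of $d$ elements of $\mathrm{GF}(2^t)$. It is at least $(2-2^{1-t})^{d-1}t$ and at most $2^{O(d/\log d)}(2-2^{1-t})^{d}t$, and a decomposition of the latter size can be found in time $poly(t,2^d)$. The previous upper bound was $\tilde O(2^{1.66d})t$. For forms in sufficiently many variables, this rank is the number of Boolean queries that a deterministic algorithm needs to evaluate a degree-$d$ multilinear form at a point over $\mathrm{GF}(2^t)$.

As a consequence, every symmetric Boolean function of $n$ variables is an XOR of $(3/2)^{n+o(n)}$ conjunctions, and also an XOR of $(3/2)^{n+o(n)}$ $\mathrm{MOD}_3$ gates. The base $3/2$ is optimal in both cases. Over $\mathrm{GF}(q)$ with $q>2$ fixed, we determine the exponential growth rate of the rank up to an absolute constant factor.

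## 1 Introduction

A *multilinear form of degree $d$* is a polynomial $F$ over GF(2) in the variables $y_{j,i}$, $j\in[d]$, $i\in[n]$, whose monomials have the form $y_{1,i_1}\cdots y_{d,i_d}$. Suppose a black box evaluates $F$ only at Boolean points, and we need its value at a point over $\mathrm{GF}(2^t)$.

This problem arises in Bshouty's non-adaptive learning algorithm for sparse polynomials [7]. That algorithm turns the target into a determinant-polynomial, which is a multilinear form, and interpolates it over a large field. Each large-field query is simulated by $\tilde O(2^{1.66d})t$ Boolean queries [7, Lemma 1]. The constant $1.66$ enters the exponent of the learner's query complexity.

The simulation comes from an identity for multiplication. A *$(q,d,t)$-scheme of size $N$* consists of $\mathrm{GF}(q)$-linear maps $M_{h,j}:\mathrm{GF}(q^t)\to\mathrm{GF}(q)$ and elements $\alpha_h\in\mathrm{GF}(q^t)$ such that

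$$\prod_{j=1}^d a_j=\sum_{h=1}^N\alpha_h\prod_{j=1}^d M_{h,j}(a_j)\qquad\text{for all }a_1,\dots,a_d\in \mathrm{GF}(q^t).\tag{1}$$

Let $R_q(d,t)$ be the minimum size of a scheme, and let $R(d,t)=R_2(d,t)$. This is the tensor rank of $d$-fold multiplication. It is also the minimum size of a tester for multilinear forms [4].

In [5] (see also [6, 7]), Bshouty proves $R_q(d,t)\le poly(d)2^{c_qd}t$, where

$$c_q=\sum_{i\ge0}\frac{\log(q^{2^i}+1)}{q^{2^i}}=\Theta\left(\frac{\log q}{q}\right),\qquad c_2<1.66.$$

He also proves a lower bound that grows roughly as $(q/(q-1))^d$ for large $t$. Ballet and Rolland [1], Chen and Ye [8], and Moshkovitz and Zhu [14] study the dependence on $t$. The bound in [14] is $2^{O(d\log\log d)}t$.

We ask for the price of one more factor: for a given field $\mathrm{GF}(2^t)$, at what exact exponential rate does $R(d,t)$ grow with $d$? To our knowledge, this rate was not known for any $t\ge 2$. Define

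$$\rho_t=2-2^{1-t}.$$

We prove

**Theorem 1.** *For all $d\ge2$ and $t\ge1$,*
$$\rho_t^{\,d-1}\,t\ \le\ R(d,t)\ \le\ 2^{O(d/\log d)}\rho_t^{\,d}\,t .$$
*A scheme that meets the upper bound can be constructed deterministically in time $poly(t,2^d)$.*

The lower bound is the known restriction argument. The upper bound is new, and it gives the following simulation.

**Theorem 2.** *Let $d\ge 2$ and $t\ge1$. A query in $\mathrm{GF}(2^t)^{dn}$ to a multilinear form of degree $d$ can be simulated deterministically, in time $n\cdot poly(t,2^d)$, by $2^{O(d/\log d)}\rho_t^{\,d}t$ non-adaptive Boolean queries.*

*If $n\ge dt$, then every deterministic simulation needs $R(d,t)$ queries, and every randomized simulation with error at most $1/3$ needs $\rho_t^{\,d}/3$ queries. Both lower bounds allow adaptive queries.*

Thus the constant $1.66$ in [7, Lemma 1] can be replaced by $1+o(1)$, and for large $t$ by no constant less than $1$.

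The value $\rho_2=3/2$ has consequences for depth-two circuits. The classical bound for writing a symmetric Boolean function as an XOR of conjunctions of literals is $O(3^{n/2})$; see [15], and [11] for exact values in few variables. We recall that computer search has lowered the base to about $1.68$ for counting modulo 3, although we cannot supply a reference. For a different model, DNFs of parities, Cohen and Shinkar [9] obtain the base $3/2$.

A *$\mathrm{MOD}_3$ gate* is the indicator of $c_0+\sum_i c_ix_i\not\equiv0\pmod 3$, with integers $c_i$. Barrington, Straubing and Thérien [2] prove an exponential lower bound for computing AND as an XOR of such gates. We show that the restriction arguments for these two circuit models give the right base.

**Theorem 3.** *Every symmetric Boolean function of $n\ge2$ variables is an XOR of $2^{O(n/\log n)}(3/2)^n$ conjunctions of literals. It is also an XOR of $2^{O(n/\log n)}(3/2)^n$ $\mathrm{MOD}_3$ gates.*

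*The indicator of $\sum_ix_i\not\equiv0\pmod3$ needs $(3/2)^{n-1}$ conjunctions, and AND needs $(3/2)^n/2$ $\mathrm{MOD}_3$ gates.*

For larger fields we do not find the exact base, but we remove the factor $\log q$ from $c_q$.

**Theorem 4.** *For every prime power $q$ and all $d,t\ge2$,*
$$\left(1+\frac1q\right)^{d-1}t\ \le\ R_q(d,t)\ \le\ (qd)^{O(\log d)}\,4^{d/\lfloor q/2\rfloor}\,t .$$

Section 2 outlines the proof of Theorem 1, and Section 3 collects standard facts. The construction is in Section 4. Section 5 contains the lower bounds and the proof of Theorem 2. In Section 6, we bound the rank of all symmetric tensors over GF(2) and prove Theorem 3. Theorem 4 is proved in Section 7.

## 2 Techniques

In this section, we describe the three steps behind the upper bound in Theorem 1.

The construction in [7] multiplies many copies of small schemes. For $t\ge2$, copies of one fixed scheme cannot attain the base $\rho_t$, since $R(d,t)\ge\rho_t^{d-1}t>\rho_t^d$. Our construction treats many factors together.

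The first step is an extrapolation lemma. Let $f(x_1,\dots,x_k)$ have degree at most $D$ in each variable, and suppose we can evaluate it on a grid with $m>D$ points per coordinate. Put $\delta=1-D/m$. Ordinary interpolation uses $(D+1)^k$ values. We show that about $(e/\delta)^k$ values determine the diagonal $f(x,\dots,x)$. The proof counts zeros with multiplicity, as in Hermite interpolation and the method of multiplicities [10]. The derivatives that it needs are themselves diagonals of polynomials in fewer variables, so they can be found recursively.

The second step packs $b$ factors into one variable, so that the loss $e$ is paid once for every $b$ factors. We arrange that each grid point corresponds to one product of $b$ Boolean linear maps, and that $1/\delta=\rho_t^b$ exactly. This uses the idea behind the theorem of Kasami, Lin and Peterson [12] that a binary Reed–Muller code lies in an extended BCH code of the same designed distance. It is the step that is special to GF(2).

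The third step recovers the product. The leading coefficient of the packed polynomial is a sum of many twisted products of the $b$ factors. We place the grid points at positions that depend on indeterminates, and these indeterminates separate the terms of the sum. We then extract an extreme monomial, as in the passage from border rank to rank [3]. The extraction costs nothing here, because the set of evaluation points in the first step does not depend on their positions.

Taking $b=\Theta(\log d)$ gives the size $\rho_t^d\,2^{O(d/\log d)}$ for small $t$. Known reductions extend the bound to all $t$.

## 3 Definitions and Preliminary Results

Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute. We write $\mathrm{Tr}(z)=\sum_{u<t}z^{2^u}$ for the trace from $\mathrm{GF}(2^t)$ to GF(2). For an integer $r\ge 0$, $\mathrm{wt}(r)$ is the number of ones in its binary expansion. Fields of characteristic 2, and embeddings between them, can be constructed in deterministic polynomial time [13, 16].

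The following facts are standard. See [7, Section 7] and, for the argument in item 3, [8].

**Lemma 1.**

1. $R_q(d_1+d_2,t)\le R_q(d_1,t)R_q(d_2,t)$, *and* $R_q(d',t)\le R_q(d,t)$ *for* $d'\le d$.
2. $R_q(d,\ell t)\le R_{q^\ell}(d,t)\,R_q(d,\ell)$.
3. *If* $t'\ge dt$, *then* $R_q(d,t)\le R_q(d,t')$.
4. *If* $q\ge dt$, *then* $R_q(d,t)\le dt$.

*In characteristic 2, the corresponding constructions take polynomial time.*

*Proof.* For item 1, multiply two identities, or set some factors to 1. For item 2, apply the second scheme to each term of the first.

For items 3 and 4, represent the factors as polynomials over $\mathrm{GF}(q)$ of degree less than $t$. Their product as polynomials has degree less than $dt$, and it determines their product in the field linearly. It can be recovered linearly from its value at a generator of $\mathrm{GF}(q^{t'})$ over $\mathrm{GF}(q)$, which gives item 3. It can also be recovered from its values at $dt$ points of $\mathrm{GF}(q)$, which gives item 4. □

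The next lemma is Proposition 11 of [14], where the output is counted as one more tensor factor.

**Lemma 2 ([14]).** *If $q\ge64(d+1)^2$ is a square, then $R_q(d,t)\le8(d+1)^2t$ for every $t$.*

Let $\ell$ be the least even integer with $q^\ell\ge64(d+1)^2$. Lemmas 1 and 2 give, for every $t$,

$$R_q(d,t)\le R_q(d,\ell dt)\le 8(d+1)^2dt\cdot R_q(d,\ell).\tag{2}$$

## 4 The Construction

In this section, we prove the upper bound in Theorem 1.

### 4.1 Extrapolation to the Diagonal

Let $Y$ be a set of size $m$, and let $0<D<m$ be an integer. Put

$$\lambda=\frac Dm,\qquad \delta=1-\lambda,\qquad \kappa=\frac{\lambda^{-\lambda/\delta}}{\delta}.$$

Since $\ln(1/\lambda)\le\delta/\lambda$, we have $\kappa\le e/\delta$. The derivative of $\ln\kappa$ with respect to $\lambda$ is $\ln(1/\lambda)/\delta^2>0$. Hence $\kappa\le4$ when $\lambda\le1/2$.

We define sets $X_k\subseteq Y^k$ recursively. The set $X_0$ contains the empty word. For $k\ge1$, a word $y$ belongs to $X_k$ if there are $c\in Y$ and $J\subseteq[k]$ with $|J|\le\lambda k$ such that

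- $y_j=c$ for every $j\notin J$, and
- the subword $(y_j)_{j\in J}$ belongs to $X_{|J|}$.

**Lemma 3.** *For $k\ge1$ we have $|X_k|\le m^{1+(\ln k)/\delta}\kappa^k$.*

*Moreover, let $L$ be a field, let $\omega:Y\to L$ be injective, and let $f\in L[x_1,\dots,x_k]$ have degree at most $D$ in each variable. If $f(\omega(y_1),\dots,\omega(y_k))=0$ for all $y\in X_k$, then $f(x,\dots,x)$ is the zero polynomial.*

*Proof.* We prove the second statement by induction on $k$. It is trivial for $k=0$.

Fix $c\in Y$ and expand $f$ in powers of the differences $x_j-\omega(c)$. Write $f=\sum_{I\subseteq[k]}f_I$, where $f_I$ collects the terms that involve exactly the differences with $j\in I$. Let $g_I(x)=f_I(x,\dots,x)$. Then $(x-\omega(c))^{|I|}$ divides $g_I$.

Let $|J|\le\lambda k$, so that $|J|<k$. Substituting $x_j=\omega(c)$ for all $j\notin J$ turns $f$ into $\sum_{I\subseteq J}f_I$. By the definition of $X_k$, this polynomial vanishes at the points given by $X_{|J|}$. The induction hypothesis gives

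$$\sum_{I\subseteq J}g_I=0 .$$

This holds for every $J$ of size at most $\lambda k$. Taking these sets in increasing order of size shows that $g_I=0$ whenever $|I|\le\lambda k$.

Therefore $g(x)=f(x,\dots,x)$ vanishes at $\omega(c)$ with multiplicity greater than $\lambda k$. This is true for all $m$ choices of $c$. So $g$ has more than $m\lambda k=Dk$ zeros, counted with multiplicity. Since $\deg g\le Dk$, we get $g=0$.

We now bound the size. Let $H(0)=0$ and $H(k)=1+(\ln k)/\delta$ for $k\ge1$. Since $\ln\lambda\le-\delta$, we have $H(j)\le H(k)-1$ for all $0\le j\le\lambda k$. Suppose $|X_j|\le m^{H(j)}\kappa^j$ for $j<k$. Put $\theta=\lambda^{1/\delta}<1$. Then $\theta\kappa=\lambda/\delta$, and

$$|X_k|\le m\sum_{j\le\lambda k}\binom kj|X_j|
\le m^{H(k)}\sum_{j\le\lambda k}\binom kj\kappa^j
\le m^{H(k)}\theta^{-\lambda k}(1+\theta\kappa)^k=m^{H(k)}\kappa^k .\qquad\square$$

### 4.2 Packing Many Factors into One Variable

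Let $t\ge2$, $b\ge1$ and $K=\mathrm{GF}(2^t)$. Let $\tau_1,\dots,\tau_b$ be indeterminates and $L=K(\tau_1,\dots,\tau_b)$. Define

$$Y=(K\setminus\{0\})^b,\qquad m=(2^t-1)^b,\qquad \Delta=2^{(t-1)b},\qquad D=m-\Delta .$$

Then $0<D<m$, and the parameter $\delta$ of Section 4.1 satisfies

$$\frac1\delta=\frac m\Delta=\rho_t^{\,b}.\tag{3}$$

For $y\in Y$, $a\in K^b$ and $r\ge0$, let

$$\omega(y)=\sum_{i=1}^b\tau_iy_i,\qquad P_a(y)=\prod_{i=1}^b\mathrm{Tr}(a_iy_i),\qquad S_r(a)=\sum_{y\in Y}P_a(y)\,\omega(y)^r .$$

The map $\omega$ is injective, and $S_r(a)\in K[\tau_1,\dots,\tau_b]$. We order monomials lexicographically, with $\tau_b>\dots>\tau_1$. Let

$$\mu=\prod_{i=1}^b\tau_i^{\,(2^{t-1}-1)2^{(t-1)(i-1)}} .$$

**Lemma 4.** *For every $a\in K^b$ the following hold.*

1. *$S_r(a)=0$ for $0\le r<\Delta-1$.*
2. *No monomial of $S_{\Delta-1}(a)$ is larger than $\mu$, and the coefficient of $\mu$ is $\prod_{i=1}^ba_i^{2^{(t-1)i}}$.*

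*Proof.* For $c\in K$, let $\sigma_r(c)=\sum_{z\in K\setminus\{0\}}\mathrm{Tr}(cz)z^r$. We need two facts about these sums.

First, $\sigma_r(c)=0$ if $\mathrm{wt}(r)<t-1$. Indeed, $z\mapsto\mathrm{Tr}(cz)z^r$ is a product of $1+\mathrm{wt}(r)<t$ GF(2)-linear functions. It is therefore a polynomial of degree less than $t$ in the $t$ Boolean coordinates of $z$. Such a polynomial sums to zero over $K$, and this one vanishes at $z=0$.

Second,

$$\sigma_{(2^{t-1}-1)2^v}(c)=c^{2^{v+t-1}}\qquad\text{for all }v\ge0.\tag{4}$$

For $v=0$, the left side is

$$\sum_{u<t}c^{2^u}\sum_{z\ne0}z^{2^u+2^{t-1}-1}.$$

The inner sum is 1 if $2^t-1$ divides the exponent, and 0 otherwise. The exponent lies between $1$ and $2^t-1$, and equals $2^t-1$ only for $u=t-1$. This proves (4) for $v=0$. The other cases follow from $\sigma_{2r}(c)=\sigma_r(c)^2$.

In characteristic 2 we have $\omega(y)^{2^u}=\sum_i\tau_i^{2^u}y_i^{2^u}$. Multiplying over the ones in the binary expansion of $r$ and summing over $y$ gives

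$$S_r(a)=\sum_{(r_1,\dots,r_b)}\ \prod_{i=1}^b\tau_i^{r_i}\sigma_{r_i}(a_i).\tag{5}$$

The sum is over all ways of distributing those ones among $r_1,\dots,r_b$. Different distributions give different monomials. By the first fact, a term of (5) can be nonzero only if $\mathrm{wt}(r_i)\ge t-1$ for every $i$.

If $r<\Delta-1$, then $\mathrm{wt}(r)<(t-1)b$, so every term is zero. This proves item 1.

If $r=\Delta-1$, then in a nonzero term each $r_i$ receives exactly $t-1$ ones. The largest such monomial gives the highest $t-1$ ones to $r_b$, the next $t-1$ to $r_{b-1}$, and so on. This monomial is $\mu$. Its coefficient is given by (4) with $v=(t-1)(i-1)$. □

We now define the packed polynomial

$$Q_a(x)=\sum_{y\in Y}P_a(y)\prod_{y'\in Y\setminus\{y\}}(x-\omega(y'))\ \in L[x].$$

**Lemma 5.** *For every $a\in K^b$ the following hold.*

1. *For $y\in Y$ we have $Q_a(\omega(y))=\gamma_yP_a(y)$, where $\gamma_y\in L$ does not depend on $a$.*
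2. *$\deg Q_a\le D$, and the coefficient of $x^D$ is $S_{\Delta-1}(a)$.*

*Proof.* Item 1 holds with $\gamma_y=\prod_{y'\ne y}(\omega(y)-\omega(y'))$. For item 2, let $\Pi(x)=\prod_{y\in Y}(x-\omega(y))$, which is monic of degree $m$. As formal series in $1/x$,

$$\frac{Q_a(x)}{\Pi(x)}=\sum_{y\in Y}\frac{P_a(y)}{x-\omega(y)}=\sum_{r\ge0}S_r(a)x^{-r-1}.$$

By Lemma 4, this series is $S_{\Delta-1}(a)x^{-\Delta}$ plus lower powers of $x$. Multiply by $\Pi(x)$. □

### 4.3 The Scheme

Let $X_k\subseteq Y^k$ be the set from Section 4.1 for the parameters of Section 4.2. We index the $bk$ factors as $a_{j,i}$, with $j\in[k]$ and $i\in[b]$.

**Lemma 6.** *Let $t\ge2$ and $b,k\ge1$. There are $\alpha_y\in K$, $y\in X_k$, such that for all $a_{j,i}\in K$,*

$$\prod_{j=1}^k\prod_{i=1}^ba_{j,i}=\sum_{y\in X_k}\alpha_y\prod_{j=1}^k\prod_{i=1}^b\mathrm{Tr}\left(y_{j,i}\,a_{j,i}^{2^i}\right).\tag{6}$$

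*This scheme can be found in time $2^{O(tbk)}$. In particular,*

$$R(bk,t)\le 2^{\,tb(1+2^b\ln k)}\,e^k\,\rho_t^{\,bk}.$$

*Proof.* Write $a=(a_1,\dots,a_k)$ with $a_j\in K^b$. Consider the following functions from $K^{bk}$ to $K$:

$$T_y(a)=\prod_{j=1}^kP_{a_j}(y_j)\quad(y\in X_k),\qquad G(a)=\prod_{j=1}^k\prod_{i=1}^ba_{j,i}^{2^{(t-1)i}} .$$

We show that $G$ is in the $K$-linear span of the functions $T_y$. Let $\phi:K^{bk}\to K$ satisfy $\sum_a\phi(a)T_y(a)=0$ for all $y\in X_k$. By linear duality, it is enough to prove that $\sum_a\phi(a)G(a)=0$.

Define

$$f(x_1,\dots,x_k)=\sum_a\phi(a)\prod_{j=1}^kQ_{a_j}(x_j).$$

By Lemma 5, $f$ has degree at most $D$ in each variable, and for $y\in X_k$,

$$f(\omega(y_1),\dots,\omega(y_k))=\Big(\prod_{j=1}^k\gamma_{y_j}\Big)\sum_a\phi(a)T_y(a)=0 .$$

Lemma 3 now gives $f(x,\dots,x)=0$. Taking the coefficient of $x^{Dk}$, we get

$$\sum_a\phi(a)\prod_{j=1}^kS_{\Delta-1}(a_j)=0\qquad\text{in }K[\tau_1,\dots,\tau_b].$$

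By item 2 of Lemma 4, the monomial $\mu^k$ arises in each product only by choosing $\mu$ from every factor. Its coefficient in that product is $G(a)$. Hence $\sum_a\phi(a)G(a)=0$, as required.

We therefore have $G=\sum_{y\in X_k}\alpha_yT_y$ for some $\alpha_y\in K$. Substitute $a_{j,i}^{2^i}$ for $a_{j,i}$. Since $c^{2^{ti}}=c$ for $c\in K$, this gives (6). The maps $c\mapsto\mathrm{Tr}(y_{j,i}c^{2^i})$ are GF(2)-linear, so (6) is a scheme.

The size bound follows from Lemma 3, (3), and the inequalities $m\le2^{tb}$, $\kappa\le e/\delta$ and $1/\delta\le2^b$. To construct the scheme, list $X_k$ and solve (6) as a linear system over $K$. It has $2^{tbk}$ equations and at most $2^{tbk}$ unknowns. □

### 4.4 Size and Time Complexity

We first choose the parameters for small $t$.

**Lemma 7.** *If $d\ge 2$ and $t\le d^{1/8}$, then a $(2,d,t)$-scheme of size $2^{O(d/\log d)}\rho_t^{\,d}$ can be constructed in time $2^{O(d)}$.*

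*Proof.* The case $t=1$ is trivial, so let $t\ge2$. Then $d\ge256$. Put

$$d'=\lceil\sqrt d\,\rceil,\qquad b=\left\lfloor\tfrac14\log d'\right\rfloor\ge1,\qquad k=\lceil d'/b\rceil .$$

Both $t$ and $2^b$ are at most $(d')^{1/4}$. Therefore

$$tb(1+2^b\ln k)=O(\sqrt{d'}\log^2d').$$

Also, $k=O(d'/\log d')$ and $d'\le bk\le d'+b$. Lemma 6 gives a scheme for $d'$ factors of size $2^{O(d'/\log d')}\rho_t^{d'}$, in time $2^{O(td')}\le 2^{O(d)}$. Multiply $\lceil d/d'\rceil$ copies of it, using item 1 of Lemma 1. □

*Proof of the upper bound in Theorem 1.* By Lemma 7 we may assume $t>d^{1/8}$. In this range,

$$\rho_t^d=2^d(1-2^{-t})^d=\Omega(2^d).$$

So it is enough to construct a scheme of size $2^{d+O(d/\log d)}t$.

We first show that such a scheme exists for every $t$. Apply (2) with $q=2$, so that $\ell=O(\log d)$. For all but finitely many $d$ we have $\ell\le d^{1/8}$, and Lemma 7 bounds $R(d,\ell)$. For the remaining $d$, use the trivial bound $R(d,\ell)\le\ell^d$. This gives

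$$R(d,t)\le2^{d+O(d/\log d)}t\qquad\text{for all }d\ge2,\ t\ge1.\tag{7}$$

For the algorithm, we reduce the field in the manner of [7, Section 7]. Let $t_0$ be the power of two with $dt\le t_0<2dt$. By item 3 of Lemma 1, it suffices to handle $\mathrm{GF}(2^{t_0})$.

For $i=0,1,2$, let $t_{i+1}$ be the smaller of $t_i$ and the least power of two that is at least $\log(dt_i)$. Then $t_{i+1}$ divides $t_i$. There is a $(2^{t_{i+1}},d,t_i/t_{i+1})$-scheme of size at most $dt_i/t_{i+1}$. This is trivial if $t_{i+1}=t_i$, and follows from item 4 of Lemma 1 otherwise.

Composing the three schemes reduces the problem to $\mathrm{GF}(2^{t_3})$ and multiplies the size by at most $d^3t_0/t_3$. Moreover,

$$t_3=O(\log d+E),\qquad\text{where }E=\log\log\log(t+16).$$

If $t_3\le d^{1/8}$, we finish with Lemma 7. Otherwise $d=O(E^8)$ and $t_3=O(E)$. In this case we find an optimal $(2,d,t_3)$-scheme by exhaustive search. By (7), its size is $N\le 2^{d+O(d/\log d)}t_3$. The search takes time $2^{O(dt_3N)}$, which is polynomial in $t$ because $dt_3N\le2^{O(E^8)}=O(\log (2t))$.

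In both cases the final size is $2^{d+O(d/\log d)}t$, and the total time is $poly(t,2^d)$. □

## 5 Lower Bounds and the Simulation

In this section, we finish the proof of Theorem 1 and prove Theorem 2. The arguments follow [4, 5, 7], and we include them for completeness.

**Lemma 8.** *For every prime power $q$ and all $d,t\ge1$,*
$$R_q(d,t)\ge\left(\frac{q^t-1}{q^t-q^{t-1}}\right)^{d-1}t .$$

*Proof.* When $d=1$, the elements $\alpha_h$ must span the field, so $R_q(1,t)\ge t$. For $d>1$, choose a uniformly random nonzero $a_d$ in (1). Each term survives with probability at most $(q^t-q^{t-1})/(q^t-1)$. Fix a choice for which at most this fraction survives. Dividing by $a_d$ gives a scheme for $d-1$ factors. □

For $q=2$, this is the lower bound in Theorem 1.

*Proof of Theorem 2.* Take the scheme from Theorem 1. Given $\beta\in\mathrm{GF}(2^t)^{dn}$, let $z^{(h)}$ be the Boolean point with entries $z^{(h)}_{j,i}=M_{h,j}(\beta_{j,i})$. Applying (1) to each monomial of $F$ gives

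$$F(\beta)=\sum_h\alpha_hF(z^{(h)}).$$

This proves the upper bound.

For the lower bounds, let $w_1,\dots,w_t$ be a basis of $\mathrm{GF}(2^t)$. Set $\beta_{j,(j-1)t+i}=w_i$ for $i\in[t]$, and set all other entries of $\beta$ to zero. For field elements $a_j=\sum_ia_{j,i}w_i$, define

$$F_a=\prod_{j=1}^d\ \sum_{i=1}^ta_{j,i}\,y_{j,(j-1)t+i}.$$

Then $F_a(\beta)=\prod_ja_j$.

Suppose a deterministic simulation makes the queries $z^{(1)},\dots,z^{(N)}$ when the form is zero. Every form that vanishes on these points produces the same run, so it vanishes at $\beta$. By linearity, there are $\alpha_h\in\mathrm{GF}(2^t)$ with $F(\beta)=\sum_h\alpha_hF(z^{(h)})$ for all $F$. For $F=F_a$, this is a scheme of size $N$. Hence $N\ge R(d,t)$.

For a randomized simulation with at most $N$ queries, choose the $a_j$ independently and uniformly among the nonzero elements. At any fixed Boolean point, $F_a$ equals 1 with probability at most $\rho_t^{-d}$. With the same coins, the runs on $F_a$ and on the zero form therefore differ with probability at most $N\rho_t^{-d}$. Since $F_a(\beta)\neq0$, they must differ with probability at least $1/3$. □

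## 6 Symmetric Tensors and Boolean Functions

In this section, we apply Theorem 1 to other tensors. We first bound the increase in rank when a decomposition over an extension field is replaced by one over GF(2).

**Theorem 5.** *Let $d\ge2$, and let $T\in\mathrm{GF}(2)^{t_1}\otimes\cdots\otimes\mathrm{GF}(2)^{t_d}$ have rank $r$ over $\mathrm{GF}(2^u)$. Then its rank over GF(2) is at most*
$$2^{O(d/\log d)}\,u\,r\prod_{j=1}^d\rho_{t_j}.$$

*Proof.* Let $K=\mathrm{GF}(2^u)$. Regard $T$ as a multilinear function of vectors $x_j\in\mathrm{GF}(2)^{t_j}$. It is a sum of $r$ products $\prod_jA_j(x_j)$, where each $A_j:\mathrm{GF}(2)^{t_j}\to K$ is GF(2)-linear.

Consider one product and an optimal $(2,d,u)$-scheme. Choose independent uniformly random nonzero $\eta_1,\dots,\eta_d\in K$. Then

$$\prod_jA_j(x_j)=\sum_h\frac{\alpha_h}{\eta_1\cdots\eta_d}\prod_jM_{h,j}(\eta_jA_j(x_j)).$$

The map $c\mapsto M_{h,j}(\eta_jc)$ is a uniformly random nonzero linear form on $K$. The image of $A_j$ has some dimension $v\le t_j$. The form is nonzero on this image with probability

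$$\frac{2^u-2^{u-v}}{2^u-1}\le\frac{\rho_{t_j}}{\rho_u}.$$

So for some choice of the $\eta_j$, at most $R(d,u)\rho_u^{-d}\prod_j\rho_{t_j}$ terms are nonzero. By Theorem 1, this is at most $2^{O(d/\log d)}u\prod_j\rho_{t_j}$.

Add the resulting identities for all $r$ products. Finally, apply a GF(2)-linear map $K\to\mathrm{GF}(2)$ that sends 1 to 1. □

A tensor is *symmetric* if it is invariant under all permutations of its $d$ factors. Its rank below is the ordinary tensor rank, so the terms of a decomposition need not be symmetric.

**Theorem 6.** *Let $d\ge2$ and $t\ge 1$. Every symmetric tensor in $(\mathrm{GF}(2)^t)^{\otimes d}$ has rank at most $2^{O(d/\log d)}(d+1)^t\rho_t^{\,d}$ over GF(2). The symmetric tensor $\mathrm{Tr}(a_1\cdots a_d)$ on $\mathrm{GF}(2^t)$ has rank at least $\rho_t^{\,d-1}$.*

*In particular, for fixed $t\ge2$, the maximum rank of a symmetric tensor is $\rho_t^{\,d+o(d)}$.*

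*Proof.* Let $u=\lceil\log(d+1)\rceil$ and $K=\mathrm{GF}(2^u)$. The symmetric tensors have a basis consisting of the sums of the orbits of standard basis tensors. There are at most $(d+1)^t$ orbits.

For $v\in K^t$, the coordinates of $v^{\otimes d}$ in this basis are the distinct monomials of degree $d$ in $v$. These monomials are linearly independent as functions on $K^t$, because $|K|>d$. Thus the tensors $v^{\otimes d}$ span all symmetric tensors over $K$. Every symmetric tensor therefore has rank at most $(d+1)^t$ over $K$, and Theorem 5 gives the upper bound.

For the lower bound, choose independent uniformly random nonzero $a_1,\dots,a_d$. Then $\mathrm{Tr}(a_1\cdots a_d)=1$ with probability $1/\rho_t$. A rank-one tensor takes the value 1 with probability $\rho_t^{-d}$. The union bound gives the result. □

*Proof of Theorem 3.* The truth table of a Boolean function is a tensor in $(\mathrm{GF}(2)^2)^{\otimes n}$. The nonzero functions of one Boolean variable are $1$, $x$ and $1+x$. Hence the rank-one tensors are exactly the conjunctions of literals, including the empty conjunction. Theorem 6 with $t=2$ gives the first upper bound.

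Let $\zeta$ generate the multiplicative group of GF(4). For an integer $c$, the value $\mathrm{Tr}(\zeta^c)=\zeta^c+\zeta^{2c}$ is 1 exactly when $c\not\equiv0\pmod3$. In the basis $1,\zeta$, the tensor $\mathrm{Tr}(a_1\cdots a_n)$ has the entries $\mathrm{Tr}(\zeta^{x_1+\dots+x_n})$. So Theorem 6 also gives the first lower bound.

We turn to $\mathrm{MOD}_3$ gates. On the space of functions $\{0,1\}\to\mathrm{GF}(4)$, define the invertible GF(4)-linear map $\Lambda$ by

$$\Lambda(1)=1,\qquad\Lambda(x)=\zeta^{1+x}.$$

Then $\Lambda(1+x)=\zeta^{2+2x}$. Hence $\Lambda^{\otimes n}$ sends every conjunction to a function of the form $\zeta^{c_0+\sum_ic_ix_i}$.

The map $\Lambda^{\otimes n}$ commutes with permutations of the variables. A symmetric Boolean function $f$ can therefore be written as $\Lambda^{\otimes n}(g_1+\zeta g_2)$, with symmetric Boolean functions $g_1$ and $g_2$. Applying the first upper bound to $g_1$ and $g_2$ expresses $f$ as a sum of $2^{O(n/\log n)}(3/2)^n$ functions $\zeta^{c_0+\sum_ic_ix_i}$. The additive map $z\mapsto\mathrm{Tr}(\zeta z)$ fixes $f$ and turns every summand into a $\mathrm{MOD}_3$ gate.

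Finally, suppose AND is an XOR of $N$ gates. Then it is a GF(4)-linear combination of at most $2N$ functions $\zeta^{\sum_ic_ix_i}$. For $v\in\{0,1,2\}$, let $\psi_v(g)=g(1)+\zeta^vg(0)$. Choose $v_1,\dots,v_n$ independently and uniformly, and apply $\psi_{v_1}\otimes\dots\otimes\psi_{v_n}$. The result is always 1 on AND. On $\zeta^{\sum_ic_ix_i}$, it is nonzero only if $v_i\not\equiv c_i\pmod 3$ for all $i$, which has probability $(2/3)^n$. Hence $2N(2/3)^n\ge1$. □

## 7 Larger Ground Fields

In this section, we prove Theorem 4. We use Lemma 3 with a simpler packing.

*Proof of Theorem 4.* For $t\ge2$, the ratio in Lemma 8 is at least $1+1/q$. This gives the lower bound.

For the upper bound, take $\ell$ as in (2), and put

$$K=Y=\mathrm{GF}(q^\ell),\qquad m=q^\ell,\qquad b=\lfloor q/2\rfloor,\qquad D=bq^{\ell-1},\qquad k=\lceil d/b\rceil .$$

Let $\omega$ be the identity map. We have $m\le64(d+1)^2q^2$ and $\lambda\le1/2$. By Lemma 3,

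$$|X_k|\le m^{1+2\ln k}4^k\le(qd)^{O(\log d)}4^{d/b}.$$

For $a\in K^b$, define

$$Q_a(x)=\prod_{i=1}^b\ \sum_{u<\ell}(a_ix)^{q^u}.$$

This polynomial has degree at most $D$. For $y\in K$, the value $Q_a(y)$ is a product of $b$ traces to $\mathrm{GF}(q)$, the $i$th of which is $\mathrm{GF}(q)$-linear in $a_i$. For $a_1,\dots,a_k\in K^b$, the coefficient of $x^{bk}$ in $\prod_jQ_{a_j}(x)$ is $\prod_{j,i}a_{j,i}$.

Suppose $\phi:K^{bk}\to K$ satisfies

$$\sum_a\phi(a)\prod_jQ_{a_j}(y_j)=0\qquad\text{for all }y\in X_k .$$

By Lemma 3, $\sum_a\phi(a)\prod_jQ_{a_j}(x)$ is the zero polynomial. Its coefficient of $x^{bk}$ gives $\sum_a\phi(a)\prod_{j,i}a_{j,i}=0$.

By linear duality, the function $\prod_{j,i}a_{j,i}$ is a $K$-linear combination of the functions $\prod_jQ_{a_j}(y_j)$, $y\in X_k$. Thus

$$R_q(d,\ell)\le R_q(bk,\ell)\le|X_k| ,$$

and (2) completes the proof. □

We leave two questions open. The first is whether the base in Lemma 8 is also the true base for $q>2$. The second is whether the factor $2^{O(d/\log d)}$ in Theorem 1 can be reduced to $poly(d)$.

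## References

[1] Stéphane Ballet and Robert Rolland. Chaining multiplications in finite fields with Chudnovsky-type algorithms and tensor rank of the $k$-multiplication. In *Algebraic Informatics (CAI 2022)*, pages 3–14. Springer, 2022.

[2] David A. Mix Barrington, Howard Straubing, and Denis Thérien. Non-uniform automata over groups. *Inf. Comput.*, 89(2):109–132, 1990.

[3] Dario Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87–97, 1980.

[4] Nader H. Bshouty. Multilinear complexity is equivalent to optimal tester size. *Electron. Colloquium Comput. Complex.*, 2013.

[5] Nader H. Bshouty. Testers and their applications. In *ITCS 2014*, pages 327–352. Full version: ECCC TR12-011.

[6] Nader H. Bshouty. Dense testers: Almost linear time and locally explicit constructions. arXiv:1412.5889.

[7] Nader H. Bshouty. Non-adaptive proper learning polynomials. In *STACS 2023*, LIPIcs 254, pages 16:1–16:20. Numbering follows ECCC TR22-098.

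[8] Qiyuan Chen and Ke Ye. Stability of ranks under field extensions. arXiv:2409.04034.

[9] Gil Cohen and Igor Shinkar. The complexity of DNF of parities. In *ITCS 2016*.

[10] Zeev Dvir, Swastik Kopparty, Shubhangi Saraf, and Madhu Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 42(6):2305–2328, 2013.

[11] Takashi Hirayama, Yasuaki Nishitani, and Kensuke Shimizu. Minimization of AND-EXOR expressions for symmetric functions. *IEICE Trans. Fundamentals*, E80-A(3):567–570, 1997.

[12] Tadao Kasami, Shu Lin, and W. Wesley Peterson. New generalizations of the Reed–Muller codes, Part I: Primitive codes. *IEEE Trans. Inf. Theory*, 14(2):189–199, 1968.

[13] Hendrik W. Lenstra, Jr. Finding isomorphisms between finite fields. *Math. Comp.*, 56:329–347, 1991.

[14] Guy Moshkovitz and Daniel G. Zhu. Uniform stability of ranks. arXiv:2411.03412.

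[15] Tsutomu Sasao and Philipp Besslich. On the complexity of mod-2 sum PLA's. *IEEE Trans. Computers*, 39(2):262–266, 1990.

[16] Victor Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54:435–447, 1990.
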